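# MOLE: Rational Agreement without Deposits, from Private Channels and Privately Known Loyalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Under partial synchrony, about a third of the $n$ players can fork any optimally resilient consensus protocol. Protocols that resist larger coalitions of rational players do so with deposits and rewards, which must grow with the loot.

We show that a small doubt about who can be corrupted replaces this money. Suppose that each of the $k$ rational players is, independently and privately, *loyal* with a fixed probability $\mu>0$, meaning that it puts preventing forks before any payment. Suppose also that channels are private and cannot be handed over, and that the coalition does not observe decisions. Our protocol, MOLE, adds two rounds to any consensus protocol that tolerates $f<n/3$ faults. Let there be $t\le f$ Byzantine players, with $p=n-2f-t=\Omega(n)$. Call a conspiracy *$r$-stable* if no $r$ players can make a fork less likely by changing what they do when loyal. For some $r=O(\log n)$, every $r$-stable conspiracy forks MOLE with probability $e^{-\Omega(n)}$. This holds with as few as two correct players, whatever the loot, bribes and side contracts.

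This guarantee is tight. If $p/k\to\pi\in(0,1)$ and $\log n\ll r\ll k$, the exponent is $k\,\mathrm{KL}(\mu(1-\pi)\,\|\,\mu)$ to first order, and no protocol that decides in bounded time once the network stabilizes does better. Logarithmic $r$ is necessary in general. Finally, when every player has a finite private price and cannot be fined, we show that the cost of a likely fork is set by the highest prices in the system.

## 1 Introduction and Background

A partially synchronous protocol that tolerates $f$ faults must decide without hearing from $f$ players. A coalition of $n-2f$ players can therefore show a different face to each of two isolated groups and make them disagree [1]. In a blockchain, such a *fork* lets the coalition spend the same coins twice. Assuming that more than two thirds of the players are correct amounts to assuming that they all refuse this profit.

Ranchal-Pedrosa and Gramoli [2] asked how many correct players can be replaced by rational ones, in the framework of Abraham et al. [3, 4]. Their TRAP protocol uses a *baiting strategy*: some players join the coalition and then expose it for a reward, which is paid from the coalition's deposits. TRAP addresses $k$ rational and $t$ Byzantine players when $n>\max(\frac32k+3t,\,2(k+t))$, and its authors argue that baiting is necessary.

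Paid baiting has two limits. The reward has to outbid a share of the loot, which may have no useful bound. The coalition can also cancel the reward with a side contract that fines traitors.

The model of TRAP grants the coalition a great deal, however. It knows the type of every player, and so it never recruits someone who wants the attack to fail. A real briber faces operators whose businesses, holdings and scruples it cannot see. An operator who cannot be bought gains little by refusing the bribe, because the briber will simply recruit someone else. It can do more by accepting and then betraying. The question is whether the briber can design its recruitment so as to screen such players out.

### 1.1 Our result

We determine how well the briber can do. Let there be $h\ge2$ correct, $k$ rational and $t\le f$ Byzantine players. Write

$$p=n-2f-t,\qquad \pi=p/k,\qquad H=\binom h2 .$$

Here $p$ is the number of rational players that a fork requires. We assume $p<k$, since ordinary quorums already prevent forks when $k<p$. Each rational player is loyal with probability $\mu$, independently, and only that player knows whether it is. Channels are private and cannot be handed over. Decisions are private unless we say otherwise. Our impossibility results cover all protocols that decide in bounded time once the network stabilizes.

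**Forks are exponentially unlikely.** If $2\ln H/(\mu\pi)\le r\le p/2$, every $r$-stable conspiracy forks MOLE with probability at most $e^{-\mu\pi^2k/8}$ (Theorem 4.4). We assume nothing about the motives of the rational players who are not loyal. MOLE moves no money and does not know $k$, $t$, $\mu$ or the loot. If loyal players instead minimize the expected number of disagreeing pairs, they need no coordination, and individual best responses give an exponential bound (Theorem 4.5).

For example, take $n=3001$, $f=1000$, $t=0$ and only two correct players. If each other player is loyal with probability $1/10$, then every Bayes–Nash equilibrium forks with probability below $10^{-9}$.

**The exponent is optimal.** One might expect the best attack to pick $p$ accomplices and hope that none is loyal, which succeeds with probability $(1-\mu)^p$. The briber can do better, because it can screen without money (Theorem 3.2). When $\ln H\ll r\ll k$, the best guarantee that any protocol can give is

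$$\exp\Big(-(1+o(1))\,k\,\mathrm{KL}\big(\mu(1-\pi)\,\|\,\mu\big)\Big),$$

and MOLE attains it (Corollary 4.6). For $\pi=1/3$ and small $\mu$, this exponent is about $0.063\,\mu k$, against $0.333\,\mu k$ for blind recruitment.

**Logarithmic coordination is necessary.** Suppose $h+\mu k\le f-\Omega(n)$. If $r$ is a small enough multiple of $\log h$, every protocol has an $r$-stable conspiracy that forks with probability $1-o(1)$ (Theorem 3.3).

**When everyone has a price, the highest prices count.** Suppose that each player's loss from disagreement is finite and private, and that the briber cannot fine players. To cause a constant expected fraction of disagreeing pairs, the briber must pay about $p$ times a top quantile of the losses (Theorem 4.8). For losses with a Pareto tail of index $\alpha>1$, the cost is $\Theta(k^{1+1/\alpha})$ for constant $\pi$. It would be $O(k)$ if the losses were known.

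These results rest on informational assumptions that differ from TRAP's, so they do not contradict its necessity theorem. They also concern agreement first. A foiled attack can leave correct players undecided, and no protocol can force more than $f$ silent players to speak. We obtain termination from the usual assumption that rational players dislike stalling (Corollary 4.7).

### 1.2 Related work

Srivastava and Gujar [5] showed that forking remains a Nash equilibrium of TRAP. They proposed a protocol with collateral for $t<n/4$ and $k+t<n/2$. SNARE [6] extends baiting to coalitions below $5n/9$ when $n=3f+1$, and to about 73% when $n=5f+1$. It dispenses with deposits only when the coalition is too small to fill the intersection of two quorums. STAKE [7] addresses a colluding majority by distributing Byzantine stake among betrayers. Mouallem et al. [8] obtain a quadratic cost of bribery for alerting protocols. All these defences against large coalitions are financial.

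Several works establish limits of such defences. Budish, Lewis-Pye and Roughgarden [9] and CoBRA [10] prove impossibility results under partial synchrony. Chung and Liu-Zhang [11] coordinate an equivocation attack that avoids the risk of slashing. Kelkar et al. [12] show that whistleblowing cannot be unconditionally secure against colluders who sign binding contracts. Theorem 4.4 allows such contracts, because its deterrent is not a payment. Avarikioti, Sofikitis and Stefo [13] obtain safety from one honest full node of unknown identity, but they assume synchrony.

The mechanics of MOLE borrow from earlier work. Pretending to collude is the idea of TRAP. Exchanging certificates after a predecision follows the confirmer of Civit et al. [14] and the finalization round of SNARE. Refusing to decide after seeing a conflict follows the freezing gadget of Sridhar, Zindros and Tse [15]. Our contribution is the analysis under incomplete information, together with the matching attacks.

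This analysis has relatives in economics. Kreps et al. [16] showed that a rare committed type can change the equilibria of a game. Ortner and Chassang [17] use asymmetric information to hinder bribery. Decoy ballots let honest voters waste a vote buyer's budget [18], and Gersbach, Mamageishvili and Tejada [19] showed that a buyer can screen them out. Theorem 4.8 resembles the failures of bargaining among many privately informed veto holders [20, 21]. In our setting nobody holds a veto in advance, since the briber chooses its accomplices after hearing from everyone.

### 1.3 Roadmap

Section 2 gives the model. Section 3 constructs the conspiracies that no protocol can avoid. Section 4 presents MOLE and proves the matching guarantees, and Section 5 concludes. The appendices treat public decisions and unbounded ledgers, and discuss the assumptions.

## 2 Preliminaries

The $n$ players are partitioned into a set $C$ of $h\ge2$ correct players, a set $K$ of $k$ rational players and a set $T$ of $t\le f$ Byzantine players, where $1\le f<n/3$. We write $q=n-f$ and keep $p$, $\pi$ and $H$ as above, with $p<k$.

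An *adversary* runs the Byzantine players and schedules messages. It chooses a finite stabilization time GST. A message sent at time $s$ must arrive by time $\max(s,\mathrm{GST})+\Delta$. The adversary hands each player an input bit by time GST. It also has a channel to each rational player, so it can act as the mediator of any side agreement.

**Cheap talks.** Every two players share a private authenticated channel. Only player $i$ can send on its own channels, and it chooses what it sends. The adversary sees the endpoints, time and length of each message. It sees the content only of messages addressed to itself or to $T$. A decision is a private output, as are the final moves in a cheap-talk game. Appendix A removes this last assumption.

**Cryptography.** Signatures are ideal and publicly verifiable. Deviating players may share their signing keys.

**Consensus.** A protocol is *$f$-immune* if there is a bound $\tau$ such that the following holds whenever at most $f$ players deviate. All the other players decide by time $\mathrm{GST}+\tau$, they decide the same bit, and this bit is the input of one of them. Such protocols exist for all $f<n/3$ [1].

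**Failure model.** Correct players follow the protocol. Each rational player $i$ has a private type $\theta_i$, drawn independently from a publicly known distribution $\nu_i$. Some types are *loyal*, and they have total probability $\mu\in(0,1)$. We write $\ell\sim\mathrm{Bin}(k,\mu)$ for the number of loyal players. Our positive results also hold if each player is loyal with probability at least $\mu$, since a private coin can relabel the excess as not loyal.

**Strategies.** A *conspiracy* consists of an adversary and a strategy $\sigma_i(\theta_i)$ for every rational player and type. All of these may depend on the partition $(C,K,T)$ and on coins, shared or private, that are independent of the types. A type affects only preferences, so any type can run the strategy of any other.

For correct players $a$ and $b$, let $F_{ab}$ be the event that they decide different values. The *fork* event $F$ and the *damage* $D$ are

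$$F=\bigcup_{\{a,b\}}F_{ab},\qquad D=\frac1H\sum_{\{a,b\}}\mathbf 1_{F_{ab}}\in[0,1].$$

**Robustness.** Loyal players put safety before any payment. We adapt the resilience of [3] by constraining only their behaviour.

**Definition 2.1 (stability).** For $r\ge1$, a conspiracy is *$r$-stable* if no set $S\subseteq K$ with $|S|\le r$ can lower $\Pr[F]$ by changing the strategies of its members' loyal types. It is *damage-stable* if no single player can lower $\mathbb E[D]$ by changing the strategies of its loyal types.

Probabilities are over types and coins. If loyal types minimize $\Pr[F]$, then every Bayes–Nash equilibrium is 1-stable, whatever the other types want and whatever contracts are offered. If they minimize $\mathbb E[D]$, then every such equilibrium is damage-stable. For $h=2$ these two notions coincide.

**Standard inequalities.** Let $\mathrm{KL}(a\|\mu)=a\ln\frac a\mu+(1-a)\ln\frac{1-a}{1-\mu}$. For $0<a<\mu$, put $\lambda_a=\ln\frac{\mu(1-a)}{a(1-\mu)}$. The usual Chernoff computation gives

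$$\mathbb E\big[e^{\lambda_a(ak-\ell)}\big]=e^{-k\,\mathrm{KL}(a\|\mu)},\qquad \mathrm{KL}(a\|\mu)\ge\frac{(\mu-a)^2}{2\mu}.\tag{1}$$

In the other direction [22, Chapter 11],

$$\Pr[\ell=j]\ge \frac{e^{-k\,\mathrm{KL}(j/k\,\|\,\mu)}}{k+1}.\tag{2}$$

We also use Maclaurin's inequality [23]. If $z_1,\dots,z_k\ge0$ and $S$ is a uniformly random set of $r$ indices, then $\mathbb E_S\prod_{i\in S}z_i\le\big(\frac1k\sum_iz_i\big)^r$.

## 3 Impossibility Results for Stable Conspiracies

In this section, $\Pi$ is an arbitrary $f$-immune protocol. The following example gives the intuition for both our attack and our guarantee.

> **Doubtful generals example.** Two garrisons act on sealed letters from their generals, and an enemy agent wants them to receive opposite orders. Some generals cannot be bought, but the agent does not know which. Such a general achieves nothing by refusing the bribe, because the agent turns to someone else. If he accepts, he may be asked to write to both garrisons. He can then slip a copy of the first order into the second letter and ruin the plot.
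>
> The agent therefore wants these generals to refuse, so he announces that he will give up if too many do. Refusing now helps their cause. But infiltrating cuts the chance of success by a constant factor, so each refusal must do the same. A linear number of refusals is expected, and the plot goes ahead only with exponentially small probability.

We first recall the partition argument of [1], with enough slack to absorb $r$ deviators.

**Lemma 3.1 (split attack).** *Let $E\subseteq K$ with $|E|=p+2r$. The adversary and $E$ have an attack with the following property. If all members of $E$ comply and at most $r$ other rational players deviate from $\Pi$, then $\lfloor h/2\rfloor$ correct players decide $0$ and the other correct players decide $1$.*

*Proof.* There are $n-t-p-2r=2(f-r)$ players outside $T\cup E$, including all correct players. Divide them into sets $A_0$ and $A_1$ of size $f-r$, with exactly $\lfloor h/2\rfloor$ correct players in $A_0$. Give input $v$ to the players of $A_v$.

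Each member of $T\cup E$ runs two copies of $\Pi$. Copy $v$ has input $v$ and talks only to $A_v$ and to the other copies $v$. For $\tau$ time units, the scheduler withholds all messages between $A_0$ and $A_1$ and delivers the rest promptly. Then GST occurs.

Until then, side $v$ is a synchronous execution of $\Pi$ in which $A_{1-v}$ is silent and at most $r$ other players deviate. That makes at most $f$ faults, and all other inputs are $v$. So the correct players in $A_v$ decide $v$. ∎

This attack causes the largest possible damage, $D^*=\lfloor h^2/4\rfloor/H>1/2$. The adversary's remaining task is to keep loyal players out of $E$.

**Theorem 3.2 (screening).** *Let $k\ge p+3r$. Every $f$-immune protocol has a conspiracy that is $r$-stable and damage-stable, in which loyal players follow the protocol, and for which*

$$\Pr[F]=\Pr\big[\ell\le\mu(k-p-3r)\big].$$

*Proof.* At time 0, every rational player that is not loyal sends the adversary a message to volunteer. Let $Z$ be the set of rational players that do not volunteer, and let $\mathcal A$ be the event $|Z|\le\mu(k-p-3r)$. On $\mathcal A$ there are at least $p+3r$ volunteers. The adversary then picks a uniformly random set $E$ of $p+2r$ volunteers and runs the attack of Lemma 3.1. Outside $\mathcal A$, everybody follows $\Pi$. Hence $\Pr[F]=\Pr[\mathcal A]$ has the stated value, and $\mathbb E[D]=D^*\Pr[\mathcal A]$.

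Now let the loyal types of a set $S$ deviate, where $|S|\le r$. They choose whether to volunteer before receiving any message. Condition on their coins, and on the type that each would have if loyal. This fixes the set $J\subseteq S$ of players who volunteer when loyal. By Lemma 3.1, the attack still causes damage $D^*$ whenever $\mathcal A$ holds and $E$ contains no loyal player. Let $\beta$ be the probability of this event under the deviation. It suffices to show that $\beta\ge\Pr[\mathcal A]$.

The members of $J$ now always volunteer. So the new law of $(Z,E)$ has density $(1-\mu)^{-|J|}\mathbf 1[Z\cap J=\emptyset]$ with respect to the original law. Moreover, each member of $J$ is loyal with probability $\mu$, independently of the others and of $(Z,E)$. With the expectation taken under the original law, we get

$$\beta=\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{i\in J}z_i\Big],\qquad z_i=\begin{cases}0& i\in Z,\\ 1& i\in E,\\ 1/(1-\mu)&\text{otherwise.}\end{cases}$$

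The original law is invariant under permutations of $K$. We may therefore replace $J$ by $|J|$ players drawn uniformly without replacement. On $\mathcal A$,

$$\sum_{i\in K}(z_i-1)=\frac{\mu(k-p-2r)-|Z|}{1-\mu}\ \ge\ \frac{r\mu}{1-\mu}.$$

Each term of this sum is at most $\mu/(1-\mu)$. So after any sequence of fewer than $r$ draws, the remaining $z_i$ still have mean at least 1. Since the $z_i$ are nonnegative, induction on the draws shows that their product has expectation at least 1. Thus $\beta\ge\Pr[\mathcal A]$. ∎

Volunteers who want a fork are also best responding in this conspiracy. Volunteering makes $\mathcal A$ more likely, the attack then always succeeds, and outside $\mathcal A$ a lone deviator cannot cause a fork.

With many correct players, the adversary can also run many attacks at once, so that no small group is involved in all of them.

**Theorem 3.3 (coordination is necessary).** *Let $d,r\ge1$ be integers with $h\ge2\binom{dr}{r}$. Every $f$-immune protocol has an $r$-stable conspiracy with*

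$$\Pr[F]=\Pr\big[\ell\le f-h-r-k/d\big].$$

*In particular, for every $\delta>0$ there is $c>0$ such that, if $h+\mu k\le f-\delta n$ and $r\le c\ln(h/2)$, some $r$-stable conspiracy forks with probability $1-o(1)$ as $n\to\infty$.*

*Proof.* Partition $K$ into $dr$ blocks of size at most $\lceil k/(dr)\rceil$. A union $O$ of $r$ blocks has at most $k/d+r$ members. Assign a distinct correct player $c(O,v)$ to each such union $O$ and each bit $v$.

Players volunteer as in Theorem 3.2, and loyal players follow $\Pi$. If $|Z|>f-h-r-k/d$, everybody follows $\Pi$. Otherwise, for each pair $(O,v)$, the group

$$\{c(O,v)\}\cup T\cup\big(K\setminus(Z\cup O)\big)$$

runs its own synchronous execution of $\Pi$ for $\tau$ time units, with all inputs equal to $v$. Volunteers and Byzantine players use one copy of $\Pi$ per group, and each copy ignores senders outside its group. The scheduler withholds all messages to $c(O,v)$ from outside its group. Each group lacks at most $h+|Z|+|O|\le f$ players, so $c(O,v)$ decides $v$.

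Any set $S$ of at most $r$ players lies in some union $O$. A deviation by its loyal types can only shrink $Z$, and it cannot interfere with the two executions for $O$. So it cannot lower $\Pr[F]$.

For the last claim, take $d=\lceil2/\delta\rceil$ and $c=1/\ln(ed)$. Then $\binom{dr}r\le(ed)^r\le h/2$. The threshold for $\ell$ is at least $\mu k+\delta n/2-O(\log n)$, and Chebyshev's inequality concludes the proof. ∎

## 4 MOLE: Reaching Agreement without Deposits

Section 4.1 describes the protocol. Section 4.2 defines the baiting strategy of loyal players and bounds the probability of a fork. Section 4.3 considers players whose loyalty has a finite price.

### 4.1 Overview: consensus with a place for a tip

MOLE runs any $f$-immune protocol $\Pi_0$, whose output we call a *predecision*. A *certificate* for $v$ is a set of signed votes for $v$ from $q$ distinct players. A *confirmation* of $v$ is a message $\langle\text{CONFIRM},v,\gamma,\mathit{tip}\rangle$, where $\gamma$ is a certificate for $v$ and $\mathit{tip}$ is an arbitrary string. Certificates and tips have the same fixed length. A confirmation counts only for the player on whose channel it arrives.

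**Algorithm 1.** MOLE for a correct player $a$. Messages are processed one at a time.

```
1  run Π0 on the input
2  upon predeciding v:
3      send signed <VOTE, v> to all
4  upon first collecting q votes for one value v, forming a certificate γ:
5      send <CONFIRM, v, γ, blank> to all
6  upon receiving the first confirmation of player j:
7      keep it
8  upon first holding q kept confirmations of one value v:    // the check
9      Q_a := their q senders
10     if none of their tips is a certificate for the other value:
11         decide v
12     else block, that is, never decide
```

A player keeps executing lines 1–5 whether it decides or blocks. Thus nothing that a correct player sends depends on the tips it receives.

**Lemma 4.1 (immunity).** *MOLE is $f$-immune.*

*Proof.* Suppose that at most $f$ players deviate. The other players, at least $q$ of them, predecide the same valid bit $v$ and vote for it. No certificate for the other value exists, because $q>f$. So each of them confirms $v$, passes its check and decides $v$ by time $\mathrm{GST}+\tau+2\Delta$. ∎

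### 4.2 Baiting component: infiltration

The *first value* of a rational player is the value of the first confirmation that it sends to a correct player. Messages sent in the same step are ordered arbitrarily.

**Definition 4.1 (tipping).** A player *tips* while running a strategy $\sigma$ if it simulates $\sigma$ and sends the same messages, with one exception. Whenever $\sigma$ sends a correct player a confirmation that is not for the player's first value, the player overwrites the tip with the certificate from its first confirmation. The simulated $\sigma$ is not told.

On the event $F_{ab}$, the *pivots* of $a$ and $b$ are the players in $P_{ab}=Q_a\cap Q_b\cap K$.

**Lemma 4.2 (pivots).** *Fix the strategies and all coins. If $F_{ab}$ occurs, then $|P_{ab}|\ge p$. Now let the players of a set $M\subseteq K$ tip while running the same strategies. Then $a$ and $b$ disagree in the new run only if $F_{ab}$ occurs in the original run and $M\cap P_{ab}=\emptyset$.*

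*Proof.* On $F_{ab}$, the set $Q_a\cap Q_b$ has at least $2q-n=n-2f$ members, and each of them confirmed both values. None is correct and at most $t$ are Byzantine, so $|P_{ab}|\ge p$.

Tipping changes only the tips of messages addressed to correct players. The adversary does not see these tips, and they do not affect what correct players send. By induction on time, the two runs have the same schedule and, apart from these tips, the same messages. Each correct player therefore performs its check on the same value with the same senders.

An overwritten tip is always a certificate for the other value. So each correct player either makes the same decision as before or makes none. Finally, suppose that $F_{ab}$ occurs in the original run and $i\in M\cap P_{ab}$. One of the confirmations of $i$ counted by $a$ and $b$ is not for the first value of $i$, and its recipient blocks. ∎

A loyal player may never be a pivot if it behaves as the conspiracy expects of its type. It therefore needs a cover.

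**Definition 4.2 (infiltration).** In the *infiltration by $S\subseteq K$*, each loyal $i\in S$ draws a fresh type $\theta_i'\sim\nu_i$ and tips while running $\sigma_i(\theta'_i)$. Every other rational player keeps its strategy, and we set $\theta'_i=\theta_i$ for it. We write $\Pr_S$ for the resulting probabilities.

This deviation uses the conspiracy only as a black box. It has two opposing effects: it places informers among the pivots, but it also makes loyal players look scarcer, which may encourage an attack. The next lemma accounts for both.

**Lemma 4.3 (infiltration inequality).** *Let $S$ be a uniformly random subset of $K$ of size $r$. For every conspiracy and all distinct correct players $a,b$,*

$$\mathbb E_S\,{\Pr}_S[F_{ab}]\ \le\ \mathbb E\Big[\mathbf 1_{F_{ab}}\Big(1+\frac{\mu(k-p)-\ell}{k}\Big)^{r}\Big],$$

*where the right-hand side refers to the original conspiracy.*

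*Proof.* Fix $S$ and let $M$ be the set of its loyal members. The pairs $(\theta'_i,\mathbf 1[i\in M])$ are independent across players. For $i\notin S$, we have $\theta_i'\sim\nu_i$ and $i\notin M$. For $i\in S$,

$$\Pr[\theta'_i\in dx,\ i\notin M]=\mathbf 1[x\text{ is not loyal}]\,\nu_i(dx),\qquad \Pr[\theta'_i\in dx,\ i\in M]=\mu\,\nu_i(dx).$$

By Lemma 4.2, $a$ and $b$ disagree under the infiltration only if the original conspiracy, run on the types $\theta'$ and the same coins, produces $F_{ab}$ with $M\cap P_{ab}=\emptyset$. Both $F_{ab}$ and $P_{ab}$ are determined by $\theta'$ and the coins. Summing over the sets $M\subseteq S\setminus P_{ab}$ therefore gives

$${\Pr}_S[F_{ab}]\le\mathbb E\Big[\mathbf 1_{F_{ab}}\prod_{i\in S}z_i\Big],\qquad z_i=\mathbf 1[i\text{ is not loyal}]+\mu\,\mathbf 1[i\notin P_{ab}].$$

On $F_{ab}$ we have $\sum_{i\in K}z_i=k-\ell+\mu(k-|P_{ab}|)\le k-\ell+\mu(k-p)$. Average over $S$ and apply Maclaurin's inequality. ∎

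Stability now forces forks to occur when loyal players are unusually scarce.

**Theorem 4.4 (agreement).** *Let $r\ge1$ satisfy $2\ln H/(\mu\pi)\le r\le p/2$, and put $a=\mu(1-\pi)+(\ln H)/r$. Every $r$-stable conspiracy against MOLE satisfies*

$$\Pr[F]\ \le\ e^{-k\,\mathrm{KL}(a\|\mu)}\ \le\ e^{-\mu\pi^2k/8}.$$

*Proof.* Assume $\Pr[F]>0$. Stability gives $\Pr[F]\le\Pr_S[F]$ for every $S$ of size $r$. Average over $S$, take a union bound over the $H$ pairs, and apply Lemma 4.3 together with $1+x\le e^x$. This yields

$$\Pr[F]\le H\,\mathbb E\Big[\mathbf 1_F\,e^{\frac rk(\mu(k-p)-\ell)}\Big]=\mathbb E\Big[\mathbf 1_F\,e^{\frac rk(ak-\ell)}\Big].$$

Equivalently, $\mathbb E[e^{\frac rk(ak-\ell)}\mid F]\ge1$. By Jensen's inequality, $\mathbb E[e^{\lambda(ak-\ell)}\mid F]\ge1$ for every $\lambda\ge r/k$.

The lower bound on $r$ gives $0<a\le\mu(1-\pi/2)$. Hence $\lambda_a\ge\ln(\mu/a)\ge\pi/2\ge r/k$, and we may take $\lambda=\lambda_a$. Then

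$$\Pr[F]\le\mathbb E\big[\mathbf 1_F\,e^{\lambda_a(ak-\ell)}\big]\le\mathbb E\big[e^{\lambda_a(ak-\ell)}\big].$$

Both claimed bounds now follow from (1), since $\mu-a\ge\mu\pi/2$. ∎

An $r$-stable conspiracy is also stable for every smaller $r$, so more coordination never weakens the guarantee. If loyal players care about the extent of the disagreement, they need no coordination at all.

**Theorem 4.5 (agreement without coordination).** *Every damage-stable conspiracy against MOLE satisfies*

$$\mathbb E[D]\le e^{-k\,\mathrm{KL}(\mu(1-\pi)\|\mu)}\qquad\text{and}\qquad\Pr[F]\le H\,e^{-k\,\mathrm{KL}(\mu(1-\pi)\|\mu)}.$$

*Proof.* Put $a=\mu(1-\pi)$. Average Lemma 4.3 with $r=1$ over the pairs. Stability gives $\mathbb E[D]\le\mathbb E[D(1+(ak-\ell)/k)]$, so $\mathbb E[D(ak-\ell)]\ge0$. Using $1+x\le e^x$ and $0\le D\le1$,

$$\mathbb E[D]\le\mathbb E\big[D\,(1+\lambda_a(ak-\ell))\big]\le\mathbb E\big[e^{\lambda_a(ak-\ell)}\big].$$

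Apply (1), and note that $\mathbf 1_F\le HD$. ∎

**Corollary 4.6 (optimal exponent).** *Fix $\mu$. Let $k\to\infty$ with $p/k\to\pi\in(0,1)$, $\ln H=o(r)$ and $r=o(k)$. Then*

$$\inf_{f\text{-immune protocols}}\ \ \sup_{r\text{-stable conspiracies}}\ \Pr[F]=\exp\Big(-(1+o(1))\,k\,\mathrm{KL}\big(\mu(1-\pi)\,\|\,\mu\big)\Big),$$

*and MOLE attains this exponent. The same holds for damage-stable conspiracies whenever $\ln H=o(k)$.*

*Proof.* The upper bounds follow from Lemma 4.1 and Theorems 4.4 and 4.5. The lower bounds follow from Theorem 3.2 and from (2) with $j=\lfloor\mu(k-p-3r)\rfloor$, taking $r=1$ for damage stability. ∎

We can now add termination and validity. As in TRAP, we assume that the conspirators prefer consensus to every other outcome except a fork.

**Corollary 4.7 (rational agreement).** *Let $r$ be as in Theorem 4.4, and let $\epsilon=e^{-\mu\pi^2k/8}$. Suppose that the conspirators' joint payoff is at most $\mathcal G\ge0$ after a fork, is $0$ if the correct players reach consensus, and is at most $-1$ otherwise. Then:*

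1. *If all rational players follow MOLE, the resulting conspiracy is $r$-stable and consensus is reached.*
2. *Every $r$-stable conspiracy has expected payoff at most $\mathcal G\epsilon$.*
3. *Under every $r$-stable conspiracy with nonnegative expected payoff, consensus is reached with probability at least $1-(1+\mathcal G)\epsilon$.*

*Proof.* The first claim follows from Lemma 4.1, since $\Pr[F]=0$ cannot be lowered. Let $y$ be the probability of an outcome that is neither consensus nor a fork. By Theorem 4.4, the expected payoff is at most $\mathcal G\epsilon-y$. This proves the second claim. If the payoff is nonnegative, then $y\le\mathcal G\epsilon$, which proves the third. ∎

### 4.3 Financial component: the price of a fork

We now drop the assumption that anyone is incorruptible. The types $\theta_i\ge0$ are independent copies of a continuous random variable $\theta$, and player $i$ has utility

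$$u_i=w_i-\theta_iD .$$

The briber commits to net payments $w_i\ge0$ of finite expectation, which are settled after the run. They may depend on the entire run, including tips and decisions, but not directly on the types. For a Bayes–Nash equilibrium, let $X=\mathbb E[D]$ be the expected damage and let $B=\sum_{i\in K}\mathbb E[w_i]$ be the expected bribe. We call $B/X$ its *price*.

**Theorem 4.8 (price of a fork).** *Let $\Lambda>0$ satisfy $\mu:=\Pr[\theta\ge\Lambda]\in(0,1)$.*

1. *Against MOLE, every equilibrium with $X>0$ satisfies*
$$\frac BX\ \ge\ \Lambda\Big(p-\sqrt{\frac{k}{\mu X}}\Big).$$
2. *If $k\ge p+2$, then against every $f$-immune protocol some payments admit an equilibrium with $X=D^*(1-\mu)^{p+2}$ and $B/X=(p+2)\Lambda$.*

*Proof.* (1) Let $b_i(s)$ and $x_i(s)$ be the expected payment to $i$ and the expected damage when $i$ runs the strategy of type $s$. By independence, neither depends on the true type of $i$.

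We first show that cheap types are paid at least as much as expensive ones. Let $s<s'$. Neither type gains by imitating the other, so

$$s\,\big(x_i(s)-x_i(s')\big)\le b_i(s)-b_i(s')\le s'\big(x_i(s)-x_i(s')\big).$$

Comparing the outer terms gives $x_i(s)\ge x_i(s')$, and hence $b_i(s)\ge b_i(s')$. Therefore

$$\mathbb E[w_i]\ge\mathbb E\big[b_i(\theta_i)\mid\theta_i\ge\Lambda\big].\tag{3}$$

Next, expensive types must be paid not to infiltrate. Let

$$Y_i=\frac1H\sum_{\{a,b\}}\Pr[F_{ab}\text{ and }i\in P_{ab}].$$

Lemma 4.2 gives $\sum_iY_i\ge pX$. It also shows that, if $i$ tips while running the strategy of a fresh random type, the expected damage is at most $X-Y_i$. The payment to $i$ remains nonnegative. So the equilibrium condition for type $s$ gives $b_i(s)-s\,x_i(s)\ge-s(X-Y_i)$. Since also $b_i(s)\ge0$, every $s\ge\Lambda$ satisfies

$$b_i(s)\ge\Lambda\big(x_i(s)-X+Y_i\big).\tag{4}$$

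Let $\ell\sim\mathrm{Bin}(k,\mu)$ count the types that are at least $\Lambda$. Then $\sum_i\mathbb E[x_i(\theta_i)\mid\theta_i\ge\Lambda]=\mathbb E[D\ell]/\mu$. Combining (3) with (4) and summing over $i$, we obtain

$$B\ \ge\ \Lambda\Big(pX+\frac{\mathbb E[D(\ell-\mu k)]}{\mu}\Big).$$

By the Cauchy–Schwarz inequality and $D^2\le D$, we have $\mathbb E[D(\ell-\mu k)]\ge-\sqrt{X\mu k}$. The claim follows.

(2) Fix a set $E$ of $p+2$ rational players. Pay each of them $\Lambda D$, and pay the others nothing. A member of $E$ volunteers at time 0 if its type is below $\Lambda$. If all members volunteer, they run the attack of Lemma 3.1 with $r=1$. Otherwise everybody follows the protocol, and a lone deviator cannot cause any damage.

A member of $E$ has utility $(\Lambda-\theta_i)D$. If $\theta_i<\Lambda$, complying maximizes $D$. If $\theta_i\ge\Lambda$, declining yields 0, which is the best possible. By Lemma 3.1, a player outside $E$ cannot change $D$. So this is an equilibrium, and it has the stated damage and price. ∎

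If contracts can fine each player up to $L$, part 1 applies to $w_i+L$. It then holds with $B+kL$ in place of $B$.

**Corollary 4.9.** *Let $k\to\infty$ with $p/k\to\pi\in(0,1)$. Among equilibria against MOLE with $X\ge1/4$, the infimum of the price is*

- *$(1+o(1))\,p\ln k$ if $\theta$ is exponential with mean 1;*
- *$\Theta(k^{1+1/\alpha})$ if $\Pr[\theta\ge x]=x^{-\alpha}$ for $x\ge1$, where $\alpha>1$ is fixed.*

*No $f$-immune protocol forces a higher price, up to the same factors.*

*Proof.* In part 2 of Theorem 4.8, take $\mu=1/(2k)$. Then $X\ge1/4$, and $\Lambda$ equals $\ln(2k)$ or $(2k)^{1/\alpha}$, respectively.

In part 1, take $\mu=(\ln k)/k$ for the exponential law. This gives a price of at least $(\ln k-\ln\ln k)(p-2k/\sqrt{\ln k})$. For the Pareto law take $\mu=16k/p^2$, which gives at least $\frac p2\big(\frac{p^2}{16k}\big)^{1/\alpha}$. ∎

A briber who knew the types could pay $\theta_iD$ to each of $p+2$ players, at an expected price of $(p+2)\,\mathbb E[\theta]=O(k)$. In both examples, private information pushes the price above the combined loss of all $k$ players.

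## 5 Conclusion

We showed that baiting needs no reward when the coalition is unsure of its own recruits. With independent private types, private channels and private decisions, any constant probability of loyalty makes stable forks exponentially unlikely when $n-2f-t=\Omega(n)$. We found the optimal exponent and showed that logarithmic coordination is sufficient and, in general, necessary. When loyalty is finite, the price of a likely fork is governed by its upper tail.

Three questions remain open. Our proofs use the independence of types, and we do not know how much correlation can be tolerated. We do not know the optimal bound when decisions are public. Finally, it would be useful to let blocked players recover when enough players are correct.

## Appendix A: Public Decisions

Suppose now that everybody learns at once when a correct player blocks or decides, and what it decides. The adversary can then sacrifice some correct players to test its recruits before attacking the others. Forks remain unlikely, with an exponent proportional to $r$ rather than $k$.

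**Theorem A.1.** *With public decisions and $1\le r\le k$, every $r$-stable conspiracy against MOLE satisfies $\Pr[F]\le2h\,e^{-\mu\pi r/5}$.*

*Proof.* Put each rational player in $S$ independently with probability $s=r/(2k)$, and run the infiltration by $S$. Markov's inequality gives $\Pr[|S|\le r]\ge1/2$. By stability, this experiment forks with probability at least $\Pr[F]/2$.

Let $M$ be the set of loyal members of $S$. Condition on the played types $\theta'$ and on the coins of the run. We have

$$\Pr[\theta'_i\in dx,\ i\in M]=s\mu\,\nu_i(dx),\qquad\Pr[\theta'_i\in dx,\ i\notin M]\le\nu_i(dx).$$

So the events $i\notin M$ are conditionally independent, and each has probability at most $1/(1+s\mu)$.

When a correct player $c$ performs its check on a value $v$, let $U_c$ be the set of rational members of $Q_c$ whose first value is not $v$. The set $M$ influences the run only through the questions "does $U_c$ meet $M$?". If it does, $c$ blocks. If it does not, $c$ acts on the tips written by the simulated strategies.

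Call a check *small* if $|U_c|<p/2$. We define an auxiliary run as follows. Before the first small check, force the answer "yes" to every question. Suppose the first small check is performed by $c^*$ on the value $v^*$. From this check on, answer truthfully for checks on $v^*$, and force the answer "yes" for all others. Only $v^*$ can be decided in the auxiliary run. The true run coincides with it unless some forced answer is wrong.

Consider a forced check by $c$. We find a set $W_c\subseteq U_c$ of at least $p/2$ players, none of whom appears in an earlier truthfully answered question.

- If the check precedes the first small check, take $W_c=U_c$.
- Otherwise its value differs from $v^*$, so $Q_c\cap Q_{c^*}$ contains at least $p$ rational players. Fewer than $p/2$ of them lie in $U_{c^*}$. Let $W_c$ consist of the others. Their first value is $v^*$, so they belong to $U_c$ and to no set $U_{c'}$ of a check on $v^*$.

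Reveal membership in $M$ only for the players that appear in truthfully answered questions. Given everything revealed so far, the forced answer is wrong with probability at most $(1+s\mu)^{-p/2}$. There are at most $h$ checks, so

$$\Pr[F]\le2h(1+s\mu)^{-p/2}.$$

The theorem follows because $\ln(1+x)\ge4x/5$ on $[0,1/2]$. ∎

## Appendix B: Discussion of Ledgers and Assumptions

**Unbounded ledgers.** Run one instance of MOLE for each slot $1,2,\dots$, with the slot number included in every message. A correct player outputs slot $j$ only after passing the checks of slots $1,\dots,j$, and it keeps sending messages regardless. Types are drawn once and outputs are private. Let $F_{ab}$ be the event that $a$ and $b$ ever output different values for the same slot.

Define $P_{ab}$ at the first such slot, and let players tip in each slot separately. As in Lemma 4.2, tipping can only shorten the outputs. If a member of $P_{ab}$ tips, one of the two outputs stops before their first difference. So Lemma 4.2 holds as stated. Theorems 4.4 and 4.5 use nothing else about the protocol, and therefore bound the probability that the ledger *ever* forks, with no dependence on its length.

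**Types and channels must both be private.** An adversary that knows the types can choose the set $E$ of Lemma 3.1 among players that are not loyal. This conspiracy is $r$-stable, and it forks whenever at least $p+2r$ such players exist.

An adversary that can read channels may take any $p+2r$ volunteers and dictate the coins of their copies. It withholds all messages of a volunteer from the first one that departs from the plan. Infiltrators then look like crashed players, which the slack in Lemma 3.1 absorbs. Since loyal deviators can only add volunteers, this conspiracy is also $r$-stable, and it forks on the same event.
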